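# Robust Tensor Completion near the Degrees of Freedom: Polynomial-Time Recovery for Prime Tube Length and Regular Cyclotomic Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Tensor Completion (RTC) seeks a low-rank tensor from a subset of its entries, some of which are arbitrarily wrong. We study this problem when an adversary chooses both the samples and the errors. We assume that the tube length $n_3$ is an odd prime, and that the singular subspaces of the Fourier slices are spanned by matrices over $\mathbb Z[\omega]$, $\omega=e^{2\pi\mathrm i/n_3}$, that satisfy a rank condition modulo $\omega-1$. If the tubal rank $r_{\max}$ is at most $\widetilde n-2$, where $\widetilde n=\min\{n_1,n_2\}$, then any matrices over $\mathbb Z[\omega]$ satisfy this condition with probability at least $1-5n_3^{\,r_{\max}+1-\widetilde n}$ after a random integer below $n_3$ is added to each entry. For such subspaces, a deterministic polynomial-time algorithm recovers the tensor whenever every tube satisfies
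$$\#\text{samples}-2\,\#\text{errors}\ \ge\ n_3\operatorname{rank}_a\cdot(1/n_1+1/n_2)+8,$$
where $\operatorname{rank}_a$ is the average rank. For long tubes, this allows any fixed error fraction below one half together with a rank proportional to $\widetilde n$. Up to the additive constant and a factor $1-r_{\max}/(n_1+n_2)$, this count is needed, on average over the tubes, for uniqueness among complex tensors of the same multi-rank. Recovery is exact for data in $\mathbb Q(\omega)$. For approximate data, polynomially many digits are lost, which is unavoidable in general. The result does not cover subspaces drawn from a continuous distribution, nor rational tensors that vary along their tubes.

**Key words.** robust tensor completion, tensor average rank, adversarial sampling, cyclotomic integers, partial realization, error bounds

**AMS subject classifications.** 15A69, 15A83, 68W30, 94B35

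## 1. Introduction

The tensor singular value decomposition [17] describes a third-order tensor by the matrices obtained from a Fourier transform along its tubes. The mean of their ranks is the average rank [19]. The RTC problem asks for a tensor $\mathcal L^\star$ of low average rank, given the entries of $\mathcal X=\mathcal L^\star+\mathcal M^\star$ on an index set $\Omega$, where $\mathcal M^\star$ is sparse. Zhao, Bai, Sun and Zheng [27] started from the model

$$\min_{\mathcal L,\mathcal M}\ \operatorname{rank}_a(\mathcal L)+\lambda\|\mathcal M\|_0\quad\text{s.t.}\quad \mathcal P_\Omega(\mathcal L+\mathcal M)=\mathcal P_\Omega(\mathcal X), \tag{1.1}$$

with bound constraints on both variables. They constructed continuous surrogates with the same global minimizers and gave an algorithm that converges to a critical point. Their error bound assumes random sampling and contains a term proportional to the number of corrupted entries. It therefore leaves open how much rank, missing data and corruption an efficient method can handle exactly.

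For convex relaxations, exact recovery was proved for matrices in [2] and for tensors in [15, 19, 26]. These results assume incoherence and random positions for the samples and errors, and they lose logarithmic factors in the rank. For adversarial errors, the standard guarantees for a matrix of rank $r$ and incoherence $\mu$ allow a fraction of order $1/(\mu r)$ in each row and column [4, 14]. Wu [25] analyzed scaled gradient descent for incoherent tensors. Recently, Cai et al. [1] proposed an algorithm for cross-concentrated samples with whole tubes corrupted. A dimension count suggests that much more may be possible: a tensor of multi-rank $(r_k)$ has $\sum_k r_k(n_1+n_2-r_k)$ degrees of freedom, and an error should cost only two samples.

Algebraic methods reach such counts in other settings. Low-rank matrices can be recovered efficiently from few specially designed measurements [7]. For prime length, Chebotarev's theorem implies that any $2T$ samples determine a signal with $T$ frequencies [3, 21], while the decoders with errors in [6, 16] need a length of roughly the product of $T$ and the number of errors. However, no method that treats the tubes separately can solve the RTC problem. Once all Fourier slices have positive rank, a single tube is an unconstrained vector, and all redundancy lies in the nonlinear relations among tubes.

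In this paper, we show how to use these relations when different tubes are sampled and corrupted at unrelated positions. Our results are as follows.

- For an odd prime $n_3$, we introduce a regularity condition on singular subspaces spanned by matrices over $\mathbb Z[\omega]$. It takes the place of incoherence. When $r_{\max}\le\widetilde n-2$, it holds after a random perturbation of any such matrices, except with probability exponentially small in $\widetilde n-r_{\max}$ (Theorem 3.3).
- For regular subspaces, we give a deterministic polynomial-time algorithm, with an error bound for inexact data (Theorem 5.2). It succeeds for all singular values, sample positions and errors that satisfy a count in each tube. In particular, suppose that each tube has sample ratio at least SR and that at most a fraction $\alpha$ of its samples is corrupted. For the perturbed subspaces, it suffices that
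$$\mathrm{SR}\,(1-2\alpha)\ \ge\ \operatorname{rank}_a(\mathcal L^\star)\Big(\frac1{n_1}+\frac1{n_2}\Big)+\frac8{n_3}. \tag{1.2}$$
- We show that the leading term in (1.2) is within a factor $1-r_{\max}/(n_1+n_2)$ of what uniqueness among complex tensors requires. We also give instances covered by the algorithm on which (1.1) and its convex relaxation, with inactive bound constraints, fail for every $\lambda$.

To our knowledge, no earlier polynomial-time method approaches this count with adversarial samples and errors at ranks proportional to $\widetilde n$. The price is the arithmetic assumption and the need for high precision, as in the lattice methods of [10]. The result concerns computational complexity and is not a practical imaging method.

The ingredients have classical sources. Expansion in powers of $\omega-1$ comes from proofs of Chebotarev's theorem [9, 20]. Digit-by-digit decoding appears in [12], and the outer iteration follows the pattern of Dixon's lifting [5]. The Hankel step adapts the realization method of Ho and Kalman [13, 22], and the rounding step is in the spirit of Frank and Tardos [8]. Our main observation is that arbitrary samples of different tubes yield digits of the entries of one block Hankel matrix, and that this matrix can be extended without losing a digit.

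Section 2 fixes notation, and Section 3 describes the model. The algorithm and its convergence are treated in Section 4, and the main theorem is proved in Section 5. Section 6 discusses sharpness and limitations, and Section 7 concludes.

## 2. Preliminaries

Except in Remark 6.3, $p:=n_3$ is an odd prime. We put $\omega:=e^{2\pi\mathrm i/n_3}$ and $\widetilde n:=\min\{n_1,n_2\}$. The indices $t$ and $k$ range over $\{0,\dots,p-1\}$. Every $\mathcal L\in\mathbb C^{n_1\times n_2\times p}$ has a unique expansion

$$\mathcal L_{ijt}=\sum_k \boldsymbol C_k(i,j)\,\omega^{kt}, \tag{2.1}$$

where the matrices $p\boldsymbol C_k$ are its Fourier slices. Complex conjugation is written $\operatorname{conj}(\cdot)$, and $\|\cdot\|_\infty$ is the largest modulus of an entry.

**Definition 2.1** ([17, 19]). *The multi-rank of $\mathcal L$ is $(\operatorname{rank}\boldsymbol C_k)_k$. Its maximum is the tubal rank, and its mean is the average rank $\operatorname{rank}_a(\mathcal L)$. The tubal nuclear norm is $\|\mathcal L\|_{\rm TNN}=\sum_k\|\boldsymbol C_k\|_*$.*

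Let $\mathbb K:=\mathbb Q(\omega)$. Its elements are stored by their rational coordinates in the basis $1,\omega,\dots,\omega^{p-2}$. Let $\mathbb O$ be the ring of elements whose coordinates have denominators prime to $p$, and put $\theta:=\omega-1$. Then $\mathbb O$ is a discrete valuation ring with maximal ideal $\theta\mathbb O$ and residue field $\mathbb F_p$, and $p\mathbb O=\theta^{p-1}\mathbb O$ [23, Chapter 1]. A bar denotes the residue modulo $\theta$. Since $\bar\omega=1$, Galois conjugate elements of $\mathbb O$ have the same residue.

If the residue of a matrix over $\mathbb O$ has full column rank, then a maximal minor is a unit, so the matrix has a left inverse over $\mathbb O$. A consistent linear system over $\mathbb O/\theta^N\mathbb O$ can be solved in time polynomial in $p$, $N$ and its dimensions. One uses Gaussian elimination with a pivot of least valuation, which divides all remaining entries.

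Define
$$z_k:=\frac{\omega^k-1}{\theta}=1+\omega+\dots+\omega^{k-1},\qquad \ell_k(z):=\prod_{l\ne k}\frac{z-z_l}{z_k-z_l}.$$
Because $\bar z_k=k$, the differences $z_k-z_l$ are units, and $\ell_k$ has coefficients in $\mathbb O$.

The *size* $\operatorname{sz}(x)$ of $x\in\mathbb Z[\omega]$ is the least value of $\sum_{c=0}^{p-1}|x_c|$ over integer representations $x=\sum_c x_c\omega^c$. It is subadditive, submultiplicative and Galois invariant, and it bounds $|x|$ and the coordinates of $x$. For $x\neq0$, let $x'$ be the product of the other $p-2$ conjugates of $x$. Then $xx'$ is a nonzero integer, and

$$\operatorname{sz}(x')\le\operatorname{sz}(x)^{p-2},\qquad |xx'|\le\operatorname{sz}(x)^{p-1},\qquad |x|^{-1}\le\operatorname{sz}(x)^{p-2}. \tag{2.2}$$

We use three standard deterministic polynomial-time procedures.

- **Reed–Solomon decoding** [24]. Given values on a set $T\subseteq\mathbb F_p$ that agree with a polynomial of degree less than $s$ at all but at most $(|T|-s)/2$ points, it finds that polynomial.
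- **Rational reconstruction** [11, Section 5.10]. A fraction whose numerator and denominator are bounded by $Y$, with denominator prime to $p$, is recovered from its residue modulo $p^N$ if $p^N>2Y^2$.
- **Lattice reduction** [18]. Given a rational lattice, it finds a basis $g_1,\dots,g_d$ whose Gram–Schmidt vectors satisfy $|g_i|\le2^{d/2}|g_j^*|$ for $i\le j$.

## 3. Robust Tensor Completion with Regular Subspaces

### 3.1. The Model

Fix nonnegative integers $r_k\le\widetilde n$, and put $R:=\sum_k r_k\ge1$ and $r_{\max}:=\max_k r_k$. Let $\boldsymbol Z$ be the $R\times R$ diagonal matrix with blocks $z_k\boldsymbol I_{r_k}$.

**Definition 3.1.** *Let $\boldsymbol U=[\boldsymbol U_0,\dots,\boldsymbol U_{p-1}]$ with $\boldsymbol U_k\in\mathbb Z[\omega]^{n\times r_k}$, and let $\boldsymbol a$ be a vector of $n$ nonnegative integers. Let $\boldsymbol O_{\boldsymbol a}(\boldsymbol U)$ be the matrix with rows*
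$$\boldsymbol U(i,:)\boldsymbol Z^{u},\qquad 1\le i\le n,\quad 0\le u<a_i.$$
*We call $\boldsymbol U$ $\boldsymbol a$-regular if the residue of $\boldsymbol O_{\boldsymbol a}(\boldsymbol U)$ has rank $R$.*

The $k$-th block of row $(i,u)$ of this residue is $k^u\bar{\boldsymbol U}_k(i,:)$, with $0^0=1$. Regularity is preserved when $\boldsymbol a$ increases, and it forces each $\bar{\boldsymbol U}_k$ to have full column rank.

**Assumption 3.1.** *The coefficients of $\mathcal L^\star$ in (2.1) are $\boldsymbol C_k^\star=\boldsymbol U_k\boldsymbol\Sigma_k\boldsymbol V_k^T$, where $\boldsymbol U$ is $\boldsymbol a$-regular, $\boldsymbol V$ is $\boldsymbol b$-regular, and their entries have size at most $2^h$. The cores $\boldsymbol\Sigma_k\in\mathbb C^{r_k\times r_k}$ are arbitrary.*

If the cores are nonsingular, then $R=n_3\operatorname{rank}_a(\mathcal L^\star)$. The algorithm is not given $\boldsymbol U$, $\boldsymbol V$, the cores or the $r_k$.

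Let $\Omega_{ij}:=\{t:(i,j,t)\in\Omega\}$, and let $e_{ij}$ be the number of $t\in\Omega_{ij}$ with $\mathcal M^\star_{ijt}\ne0$. The errors are arbitrary complex numbers.

**Assumption 3.2.** *For all $i,j$, we have $|\Omega_{ij}|-2e_{ij}\ge a_i+b_j$.*

**Example 3.1.** Let the columns of $\boldsymbol U$ run cyclically through the coordinate vectors, and let $a_i$ count the occurrences of the $i$-th one. No coordinate vector occurs twice in a block, so the residue of $\boldsymbol O_{\boldsymbol a}(\boldsymbol U)$ is a direct sum of nonsingular Vandermonde matrices, up to permutations. Hence every matrix with the same residue as $\boldsymbol U$ is $\boldsymbol a$-regular, and $\sum_i a_i=R$. With the same construction for $\boldsymbol V$, we get $\sum_{i,j}(a_i+b_j)=R(n_1+n_2)$.

### 3.2. Regularity under Random Perturbations

Call a vector of nonnegative integers *balanced* if its entries differ by at most one. The following lemma is proved in Appendix A.

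**Lemma 3.2.** *Let $\zeta_1,\dots,\zeta_q\in\mathbb F_p$ be distinct, and let $\boldsymbol W_l\in\mathbb F_p^{n\times\rho_l}$ be independent and uniform. Let $\tau$ be an integer with $1\le\tau\le n-\max_l\rho_l-1$, and let $\boldsymbol a$ be balanced with $\sum_i a_i\ge\sum_l\rho_l+\tau$. Then the matrix with rows $[\zeta_l^u\boldsymbol W_l(i,:)]_l$, $0\le u<a_i$, has full column rank with probability at least $1-\frac52p^{-\tau}$.*

**Theorem 3.3.** *Let $\tau$ be an integer with $1\le\tau\le\widetilde n-r_{\max}-1$. Start from arbitrary blocks $\boldsymbol U_k^0,\boldsymbol V_k^0$ over $\mathbb Z[\omega]$, and add independent uniform elements of $\{0,\dots,p-1\}$ to their entries in one of two ways.*

*(i) Complex case. All blocks are perturbed, and $\boldsymbol a,\boldsymbol b$ are balanced with sums at least $R+\tau$.*

*(ii) Real case. Here $r_{p-k}=r_k$ for $k\ge1$, and the blocks with $k=0$ are real. The blocks with $k\le(p-1)/2$ are perturbed, and the others are defined by $\boldsymbol U_{p-k}=\operatorname{conj}(\boldsymbol U_k)$ and $\boldsymbol V_{p-k}=\operatorname{conj}(\boldsymbol V_k)$. The vectors $\boldsymbol a/2,\boldsymbol b/2$ are balanced with sums at least $(R+r_0)/2+\tau$.*

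*Then, with probability at least $1-5p^{-\tau}$, $\boldsymbol U$ is $\boldsymbol a$-regular and $\boldsymbol V$ is $\boldsymbol b$-regular. In both cases, the same conclusion holds for*
$$a_i=\lfloor R/n_1\rfloor+4,\qquad b_j=\lfloor R/n_2\rfloor+4. \tag{3.1}$$

*Proof.* It suffices to treat $\boldsymbol U$ and take a union bound. The residues of the perturbed blocks are independent and uniform, so (i) is Lemma 3.2 with nodes $k$.

For (ii), apply Lemma 3.2 to $\boldsymbol a/2$, the blocks $\bar{\boldsymbol U}_k$ and the distinct nodes $k^2$, for $0\le k\le(p-1)/2$. Suppose that its conclusion holds, and let $(\boldsymbol x_k)_k$ lie in the kernel of the residue of $\boldsymbol O_{\boldsymbol a}(\boldsymbol U)$. Recall that $\bar{\boldsymbol U}_{p-k}=\bar{\boldsymbol U}_k$. The rows with even $u$ show that the matrix of the lemma annihilates the vector with blocks $\boldsymbol x_0$ and $\boldsymbol x_k+\boldsymbol x_{p-k}$. The rows with odd $u$ show the same for the vector with blocks $0$ and $k(\boldsymbol x_k-\boldsymbol x_{p-k})$. Both vectors vanish, and since $p$ is odd, all $\boldsymbol x_k$ vanish.

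Finally, (3.1) gives $n_1a_i\ge R+\tau$ and $n_1\lfloor a_i/2\rfloor\ge R/2+n_1\ge(R+r_0)/2+\tau$. The last claim follows by monotonicity in $\boldsymbol a$. ∎

**Remark 3.4.** The perturbation can be made arbitrarily small. Let $\boldsymbol C_k=\boldsymbol A_k\boldsymbol B_k^T$ be rank factorizations for any complex tensor. Round $q\boldsymbol A_k$ and $q\boldsymbol B_k$ to the lattice $\mathbb Z+\mathbb Z\omega$, perturb them as above, and take $\boldsymbol\Sigma_k=q^{-2}\boldsymbol I$. As $q\to\infty$, the resulting tensor tends to the given one, while $h=O(\log q)$. For a real tensor, case (ii) gives real approximations. Thus no bound on coherence or on the condition number is implied.

## 4. The Moment Lifting Algorithm

In this section, the observed entries lie in $\mathbb K$ and the cores have entries in $\mathbb O$. Both restrictions are removed in Section 5.

Let $\boldsymbol\Sigma$ be block diagonal with blocks $\boldsymbol\Sigma_k$. It commutes with $\boldsymbol Z$. Define the *moments*
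$$\boldsymbol\mu_\gamma:=\sum_k z_k^\gamma\boldsymbol C_k^\star=\boldsymbol U\boldsymbol Z^\gamma\boldsymbol\Sigma\boldsymbol V^T.$$
Each iteration computes one more $\theta$-adic digit of $\boldsymbol\mu_\gamma(i,j)$ for $\gamma<a_i+b_j$. It then uses the ranks to obtain one more digit of all $p$ coefficients of every tube.

Given numbers $m_\gamma(i,j)$ for $0\le\gamma<a_i+b_j$, define four matrices by

$$\begin{aligned}\boldsymbol H_{(i,u),(j,v)}&=m_{u+v}(i,j),&\qquad \boldsymbol H'_{(i,u),(j,v)}&=m_{u+v+1}(i,j),\\ \boldsymbol B_{(i,u),j}&=m_u(i,j),& \boldsymbol E_{i,(j,v)}&=m_v(i,j),\end{aligned} \tag{4.1}$$

where $0\le u<a_i$ and $0\le v<b_j$. Every subscript of $m$ in (4.1) is less than $a_i+b_j$.

> **Algorithm 4.1** (moment lifting).
>
> 1. **Input:** $\mathcal P_\Omega(\mathcal X)$, $\Omega$, $\boldsymbol a$, $\boldsymbol b$ and a number of iterations. Set $N=0$ and $\boldsymbol C_k^{(0)}=0$.
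> 2. Let $\mathcal L^{(N)}$ have coefficients $\boldsymbol C_k^{(N)}$. For each tube with $s:=a_i+b_j>0$, apply Algorithm 4.2 to $y(t)=\theta^{-N}(\mathcal X_{ijt}-\mathcal L^{(N)}_{ijt})$, $t\in\Omega_{ij}$. From its output $\nu_0,\dots,\nu_{s-1}$, form
> $$m_\gamma(i,j)=\sum_k z_k^\gamma\boldsymbol C_k^{(N)}(i,j)+\theta^N\nu_\gamma .$$
> 3. Form (4.1), and find any $\boldsymbol A,\boldsymbol D$ over $\mathbb O$ with $\boldsymbol A\boldsymbol H\equiv\boldsymbol H'$ and $\boldsymbol D\boldsymbol H\equiv\boldsymbol E$ modulo $\theta^{N+1}$.
> 4. Set $\boldsymbol C_k^{(N+1)}=\boldsymbol D\,\ell_k(\boldsymbol A)\boldsymbol B$, reduced modulo $\theta^{N+1}$. Increase $N$ by one and return to Step 2, unless all iterations are done.

### 4.1. Convergence Analysis

The first lemma describes Step 2. It is proved in Subsection 4.2.

**Lemma 4.1.** *Let $T\subseteq\{0,\dots,p-1\}$, $1\le s\le|T|$ and $c_0,\dots,c_{p-1}\in\mathbb O$. Suppose that $y\in\mathbb K^T$ agrees with $\sum_k c_k\omega^{kt}$ at all but at most $(|T|-s)/2$ points. Then Algorithm 4.2 returns, in polynomial time, integers $\nu_\gamma\equiv\sum_k c_kz_k^\gamma\pmod\theta$ for $0\le\gamma<s$.*

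The second lemma shows that Steps 3 and 4 lose no precision. The cores may be singular modulo $\theta$, so $\boldsymbol A$ and $\boldsymbol D$ can be far from unique.

**Lemma 4.2.** *Let Assumption 3.1 hold with cores over $\mathbb O$. Suppose that $m_\gamma(i,j)\equiv\boldsymbol\mu_\gamma(i,j)\pmod{\theta^N}$ whenever $\gamma<a_i+b_j$. Then the systems $\boldsymbol A\boldsymbol H\equiv\boldsymbol H'$ and $\boldsymbol D\boldsymbol H\equiv\boldsymbol E$ are solvable modulo $\theta^N$, and all their solutions satisfy*
$$\boldsymbol D\,\ell_k(\boldsymbol A)\boldsymbol B\equiv\boldsymbol C_k^\star\pmod{\theta^N}\qquad\text{for every }k.$$

*Proof.* We work in $\mathbb O/\theta^N\mathbb O$. Put $\boldsymbol P=\boldsymbol O_{\boldsymbol a}(\boldsymbol U)$ and $\boldsymbol Q=\boldsymbol O_{\boldsymbol b}(\boldsymbol V)$. By regularity, they have left inverses $\boldsymbol P^-$ and $\boldsymbol Q^-$. Since $\boldsymbol Z\boldsymbol\Sigma=\boldsymbol\Sigma\boldsymbol Z$,
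$$\boldsymbol H=\boldsymbol P\boldsymbol\Sigma\boldsymbol Q^T,\quad \boldsymbol H'=\boldsymbol P\boldsymbol\Sigma\boldsymbol Z\boldsymbol Q^T,\quad \boldsymbol B=\boldsymbol P\boldsymbol\Sigma\boldsymbol V^T,\quad \boldsymbol E=\boldsymbol U\boldsymbol\Sigma\boldsymbol Q^T.$$
Hence $\boldsymbol A=\boldsymbol P\boldsymbol Z\boldsymbol P^-$ and $\boldsymbol D=\boldsymbol U\boldsymbol P^-$ are solutions.

Now take arbitrary solutions. Multiplying both systems on the right by $(\boldsymbol Q^-)^T$ gives
$$\boldsymbol A\boldsymbol P\boldsymbol\Sigma=\boldsymbol P\boldsymbol\Sigma\boldsymbol Z,\qquad \boldsymbol D\boldsymbol P\boldsymbol\Sigma=\boldsymbol U\boldsymbol\Sigma.$$
The first identity implies $f(\boldsymbol A)\boldsymbol P\boldsymbol\Sigma=\boldsymbol P\boldsymbol\Sigma f(\boldsymbol Z)$ for every polynomial $f$ over $\mathbb O$. Since $\ell_k(\boldsymbol Z)$ is the coordinate projection onto the $k$-th block,
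$$\boldsymbol D\,\ell_k(\boldsymbol A)\boldsymbol B=\boldsymbol D\boldsymbol P\boldsymbol\Sigma\,\ell_k(\boldsymbol Z)\boldsymbol V^T=\boldsymbol U\boldsymbol\Sigma\,\ell_k(\boldsymbol Z)\boldsymbol V^T=\boldsymbol U_k\boldsymbol\Sigma_k\boldsymbol V_k^T.$$
This is $\boldsymbol C_k^\star$. ∎

**Theorem 4.3.** *Let Assumptions 3.1 and 3.2 hold, with cores over $\mathbb O$ and observed entries in $\mathbb K$. Then Algorithm 4.1 is well defined, and $\boldsymbol C_k^{(N)}\equiv\boldsymbol C_k^\star\pmod{\theta^N}$ for all $k$ and $N$. The first $N$ iterations take time polynomial in $n_1,n_2,p,N$ and the bit length of the data.*

*Proof.* The congruence is trivial for $N=0$. Suppose that it holds for $N$, and fix a tube $(i,j)$ with $s=a_i+b_j>0$. The numbers
$$c_k=\theta^{-N}\big(\boldsymbol C_k^\star(i,j)-\boldsymbol C_k^{(N)}(i,j)\big)$$
lie in $\mathbb O$. The vector $y$ in Step 2 differs from $\sum_k c_k\omega^{kt}$ at $e_{ij}\le(|\Omega_{ij}|-s)/2$ points. Lemma 4.1 therefore gives $m_\gamma(i,j)\equiv\boldsymbol\mu_\gamma(i,j)\pmod{\theta^{N+1}}$ for $\gamma<s$. Lemma 4.2, with $N+1$ in place of $N$, completes the induction.

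Assumption 3.2 gives $a_i,b_j\le p$, so all matrices have dimensions at most $p\max\{n_1,n_2\}$. Their entries can be stored with integer coordinates modulo $p^{N+1}$. This proves the time bound. ∎

Let $S$ be the set of corrupted positions in $\Omega$. For fixed $\boldsymbol U$ and $\boldsymbol V$, let $\boldsymbol\Phi$ be the matrix of the linear map that sends the cores and the error values on $S$ to the observed entries. Its entries are $0$, $1$, or of the form $\boldsymbol U_k(i,l)\boldsymbol V_k(j,l')\omega^{kt}$. They lie in $\mathbb Z[\omega]$ and have size at most $4^h$.

**Corollary 4.4.** *Under Assumptions 3.1 and 3.2, $\boldsymbol\Phi$ has full column rank.*

*Proof.* Otherwise $\boldsymbol\Phi$ has a nonzero kernel vector over $\mathbb Z[\omega]$. Run Algorithm 4.1 on the zero data. Theorem 4.3 applies both to the instance given by this vector and to the zero instance. Hence $\boldsymbol U_k\boldsymbol\Sigma_k\boldsymbol V_k^T$ is divisible by every power of $\theta$, so it vanishes. As $\boldsymbol U_k$ and $\boldsymbol V_k$ have full column rank, the cores vanish. Then the error values vanish too, which is a contradiction. ∎

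### 4.2. Solving the Subproblem

> **Algorithm 4.2** (moment extraction in one tube).
>
> 1. **Input:** $y\in\mathbb K^T$ and $s$. Set $f_0=0$.
> 2. For $l=0,\dots,s-1$, do the following. Let $w(t)$ be the residue of $\theta^{-l}(y(t)-f_l(t))$ if this number lies in $\mathbb O$, and $0$ otherwise. Decode $w$ to a polynomial of degree less than $s$ over $\mathbb F_p$. Lift it to a polynomial $g_l$ with coefficients in $\{0,\dots,p-1\}$, and set $f_{l+1}=f_l+\theta^lg_l$.
> 3. Write $f_s(t)=\sum_{\gamma<s}\phi_\gamma\binom t\gamma$. Return the integers $\nu_\gamma\in\{0,\dots,p-1\}$ congruent to $\theta^{-\gamma}\phi_\gamma$ modulo $\theta$.

*Proof of Lemma 4.1.* Put $\mu_\gamma=\sum_k c_kz_k^\gamma\in\mathbb O$. Since $\omega^{kt}=(1+\theta z_k)^t$,

$$\sum_k c_k\omega^{kt}\equiv f(t):=\sum_{\gamma<s}\theta^\gamma\mu_\gamma\binom t\gamma\pmod{\theta^s}. \tag{4.2}$$

The factorials $\gamma!$ are units because $\gamma<s\le p$. Thus the polynomials $\binom t\gamma$ form an $\mathbb O$-basis of the polynomials over $\mathbb O$ of degree less than $s$.

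We show by induction that $f_l\equiv f\pmod{\theta^l}$ coefficientwise. Suppose that this holds for some $l<s$. By (4.2), at each uncorrupted point $w(t)$ is the value of the residue of the polynomial $\theta^{-l}(f-f_l)$, which has degree less than $s$. The points of $T$ are distinct in $\mathbb F_p$, so the decoder returns this residue. Hence $f_{l+1}\equiv f\pmod{\theta^{l+1}}$.

It follows that $\phi_\gamma\equiv\theta^\gamma\mu_\gamma\pmod{\theta^s}$. For $\gamma<s$, division by $\theta^\gamma$ gives $\nu_\gamma\equiv\mu_\gamma\pmod\theta$. The algorithm uses $s$ decodings and polynomially many operations on numbers of polynomial length. ∎

## 5. Error Bounds

A perturbation that is small in modulus need not be small $\theta$-adically, so approximate data cannot be passed directly to Algorithm 4.1. We first round the data to a point over $\mathbb K$ that lies exactly in the range of $\boldsymbol\Phi$. The next lemma does this without knowing $\boldsymbol\Phi$. Its proof is in Appendix B.

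**Lemma 5.1.** *Given $\widetilde y\in\mathbb Q(\mathrm i)^m$, a rational $\delta>0$ and an integer $G\ge2$, one can compute $y^\circ\in\mathbb K^m$, in time polynomial in $p$ and the input length, with the following properties.*

*(i) $\|y^\circ-\widetilde y\|_\infty\le2^{\kappa_0}\delta$, where $\kappa_0$ is bounded by a fixed polynomial in $m,p,\log G$.*

*(ii) Let $W\subseteq\mathbb C^m$ be any subspace defined by linear equations with coefficients in $\mathbb Z[\omega]$ of size at most $G$. If $W$ contains a point $y$ with $\|y-\widetilde y\|_\infty\le\delta$, then $y^\circ\in W$.*

We can now prove the main result.

**Theorem 5.2.** *Let $n_3$ be an odd prime, and let Assumptions 3.1 and 3.2 hold. There is a deterministic algorithm that is given $\Omega,\boldsymbol a,\boldsymbol b,h$ and the observations, and has the following properties.*

*(i) If the observed entries of $\mathcal X$ lie in $\mathbb K$ and are given exactly, it returns $\mathcal L^\star$.*

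*(ii) If it is given a rational $\delta>0$ and Gaussian rationals within $\delta$ of the observed entries, it returns $\mathcal L^c$ with*
$$\|\mathcal L^c-\mathcal L^\star\|_\infty\le2^{\kappa}\delta,$$
*where $\kappa$ is bounded by a fixed polynomial in $n_1,n_2,n_3,h$. In particular, $\kappa$ does not depend on the cores or the errors.*

*The running time is polynomial in $n_1,n_2,n_3,h$ and the bit length of the input.*

*Proof.* Put $m=|\Omega|$ and $G=2\,m!\,4^{hm}$. All minors of $\boldsymbol\Phi$ have size at most $G$. By Corollary 4.4, $\boldsymbol\Phi$ has at most $m$ columns and has a nonzero maximal minor $\Delta$. Let $y\in\mathbb C^m$ be the vector of observed entries.

(i) Choose a positive integer $q$ with $qy\in\mathbb Z[\omega]^m$, and let $Y\ge1$ bound the sizes of the entries of $qy$. By Cramer's rule and (2.2), the cores lie over $\mathbb K$. Moreover, multiplying them by the nonzero integer $q\Delta\Delta'$, whose modulus is at most $qG^{p-1}$, gives entries in $\mathbb Z[\omega]$ of size at most $mYG^{p-1}$. Let $\beta$ be the least integer with
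$$2^\beta\ge q\,m^24^hYG^{p-1}.$$
It is computable from the input and polynomially bounded. All coordinates of the entries of $\boldsymbol\Sigma_k$ and $\boldsymbol C_k^\star$ are fractions with numerator and denominator bounded by $2^\beta$. In particular, $p^\beta\boldsymbol\Sigma_k$ has entries in $\mathbb O$.

Run $(p-1)(4\beta+1)$ iterations of Algorithm 4.1 on $p^\beta y$. By Theorem 4.3, this gives the coordinates of $p^\beta\boldsymbol C_k^\star$ modulo $p^{4\beta+1}$. In lowest terms, these coordinates have numerators and denominators bounded by $p^{2\beta}$, and their denominators are prime to $p$. Rational reconstruction recovers them, and (2.1) then gives $\mathcal L^\star$.

(ii) Let $W$ be the range of $\boldsymbol\Phi$. If $\boldsymbol\Phi$ is square, then $W=\mathbb C^m$. Otherwise, $w\in W$ exactly when all maximal minors of $[\boldsymbol\Phi,w]$ vanish. These are linear equations in $w$ whose coefficients have size at most $G$. Since $y\in W$, Lemma 5.1 yields $y^\circ\in W\cap\mathbb K^m$ with
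$$\|y^\circ-y\|_\infty\le(2^{\kappa_0}+1)\delta.$$
The vector $y^\circ$ is the exact data of an instance with the same $\boldsymbol U$ and $\boldsymbol V$, with some cores $\boldsymbol\Sigma_k^\circ$, and with errors supported in $S$. Both assumptions hold for this instance, so part (i) recovers its tensor $\mathcal L^c$. By Cramer's rule and (2.2),
$$\max_k\|\boldsymbol\Sigma_k^\circ-\boldsymbol\Sigma_k\|_\infty\le mG^{p-1}\|y^\circ-y\|_\infty.$$
Each entry of $\mathcal L^c-\mathcal L^\star$ is a combination of at most $m$ of these differences, with coefficients of modulus at most $4^h$. Hence
$$\|\mathcal L^c-\mathcal L^\star\|_\infty\le m^24^hG^{p-1}(2^{\kappa_0}+1)\delta,$$
which is a bound of the required form. ∎

Combining this theorem with (3.1) and $\tau=\widetilde n-r_{\max}-1$ gives the following.

**Corollary 5.3.** *Let $n_3$ be an odd prime and $r_{\max}\le\widetilde n-2$. Draw $\boldsymbol U,\boldsymbol V$ as in either case of Theorem 3.3, and let $2^h$ bound the sizes of their entries. With probability at least $1-5n_3^{\,r_{\max}+1-\widetilde n}$, the conclusions of Theorem 5.2 hold simultaneously for all cores, all $\Omega$ and all errors such that*
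$$|\Omega_{ij}|-2e_{ij}\ge\frac R{n_1}+\frac R{n_2}+8\qquad\text{for all }i,j.$$
*The only model parameters that the algorithm needs are $R$ and $h$.*

For nonsingular cores, division by $n_3$ gives (1.2). When $R$ is small compared with $\widetilde n$, the balanced vectors of Theorem 3.3(i) are preferable. They give the total count $\sum_{i,j}(a_i+b_j)=(R+\tau)(n_1+n_2)$.

## 6. Sharpness and Limitations

### 6.1. The Number of Samples

In this subsection, the $e_{ij}$ are error budgets, and $s_{ij}:=\max\{|\Omega_{ij}|-2e_{ij},0\}$. Two distinct tensors are *confusable* if errors within these budgets can make their observations equal.

**Proposition 6.1.** *Let $\mathcal L^\star$ satisfy Assumption 3.1 with nonsingular cores.*

*(i) If $\sum_{i,j}s_{ij}<d:=\sum_k r_k(n_1+n_2-r_k)$, then $\mathcal L^\star$ is confusable with infinitely many complex tensors of the same multi-rank.*

*(ii) If the cores lie over $\mathbb K$ and $\sum_j s_{ij}<R$ for some $i$, then $\mathcal L^\star$ is confusable with a tensor that satisfies Assumption 3.1 for the same $\boldsymbol a,\boldsymbol b$ and some $h$. The same holds with the roles of $i$ and $j$ exchanged.*

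*Proof.* Choose $\Omega'\subseteq\Omega$ with $s_{ij}$ points in tube $(i,j)$. Two distinct tensors that agree on $\Omega'$ are confusable, because the remaining samples of each tube can be split into two sets of at most $e_{ij}$ points.

(i) The tensors of multi-rank $(r_k)$ form a complex manifold of dimension $d$. On this manifold, the common zero set of fewer than $d$ polynomials has no isolated point.

(ii) Adding $\boldsymbol x\in\mathbb K^R$ to row $i$ of $\boldsymbol U$ changes the entries on $\Omega'$ by fewer than $R$ linear forms over $\mathbb K$. Choose a nonzero common zero $\boldsymbol x\in\theta\mathbb Z[\omega]^R$. The residue of $\boldsymbol U$ is unchanged. The tensor changes, because each $\boldsymbol\Sigma_k\boldsymbol V_k^T$ has full row rank. ∎

Since
$$\frac d{n_1n_2}\ge\Big(\frac R{n_1}+\frac R{n_2}\Big)\Big(1-\frac{r_{\max}}{n_1+n_2}\Big),$$
the count in Corollary 5.3 is asymptotically the one required for uniqueness when $r_{\max}=o(n_1+n_2)$ and $R/\widetilde n\to\infty$. The competitors in (i) need not be cyclotomic. Part (ii) shows that, even within the regular class with unrestricted $h$, the total count cannot be less than $R\max\{n_1,n_2\}$.

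### 6.2. Comparison with Penalized Models

**Proposition 6.2.** *Suppose that all entries are observed and that all nonzero singular values of the matrices $\boldsymbol C_k^\star$ are equal. Let $w$ be an integer with $p/\operatorname{rank}_a(\mathcal L^\star)<w\le(p+1)/2$. There is $\mathcal M^\star$ with $2w-1$ errors per tube such that, for every $\lambda>0$, the pair $(\mathcal L^\star,\mathcal M^\star)$ minimizes neither (1.1) nor its relaxation with objective $\|\mathcal L\|_{\rm TNN}+\lambda\|\mathcal M\|_1$.*

*Proof.* Both objectives have the form $F_1(\mathcal L)+\lambda F_2(\mathcal M)$ with subadditive $F_1,F_2$. If the true pair is optimal, comparison with $(\mathcal X,0)$ and $(0,\mathcal X)$ gives $\lambda F_2(\mathcal M^\star)\le F_1(\mathcal M^\star)$ and $F_1(\mathcal L^\star)\le\lambda F_2(\mathcal L^\star)$. Hence

$$F_1(\mathcal L^\star)F_2(\mathcal M^\star)\le F_1(\mathcal M^\star)F_2(\mathcal L^\star). \tag{6.1}$$

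Let every tube of $\mathcal M^\star$ be $g(t)=\max\{1-\min(t,p-t)/w,0\}$. This is a positive multiple of the cyclic autocorrelation of an interval, so its Fourier coefficients are nonnegative, and they sum to $g(0)=1$. Thus
$$\operatorname{rank}_a(\mathcal M^\star)\le1,\qquad \|\mathcal M^\star\|_{\rm TNN}=\sqrt{n_1n_2},\qquad \|\mathcal M^\star\|_0\ge\|\mathcal M^\star\|_1=wn_1n_2.$$

Put $\bar r=\operatorname{rank}_a(\mathcal L^\star)$. For (1.1), inequality (6.1) gives $w\bar r\le p$. For the relaxation, let $\sigma$ be the common singular value. Then $\|\mathcal L^\star\|_{\rm TNN}=p\bar r\sigma$, and $\|\mathcal L^\star\|_1\le\sigma p\sqrt{n_1n_2p\bar r}$ by the Cauchy–Schwarz inequality. So (6.1) gives $w^2\bar r\le p$. Both conclusions contradict $w\bar r>p$. ∎

The proposition remains true under bound constraints for which $(\mathcal X,0)$ and $(0,\mathcal X)$ are feasible. It then also applies to the surrogates of [27] in the range where they have the same minimizers as (1.1). Since the cores are arbitrary, every regular pair $\boldsymbol U,\boldsymbol V$ carries a tensor with equal singular values. These models can therefore fail at an error fraction of about $2/\operatorname{rank}_a(\mathcal L^\star)$, or at one error per tube if that is larger. For large ranks and long tubes, this is far below the fraction allowed by (1.2).

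### 6.3. The Assumptions

**Remark 6.3** (prime length). Suppose that $n_3$ has a divisor $q$ with $1<q<n_3$, and observe the frontal slices with $q\mid t$. Multiplying slice $t$ by $e^{2\pi\mathrm it/q}$ permutes the Fourier slices and fixes the observations. It changes the tensor unless all unobserved slices vanish. Thus for composite $n_3$, even $n_3/q$ clean samples per tube can fail when $R=1$.

**Remark 6.4** (precision). An exponential factor in Theorem 5.2(ii) is unavoidable. Let $n_1=n_2=1$, $p\ge13$, $q=\lfloor(p-5)/8\rfloor$ and $x(t)=\cos^{2q}(\pi t/p)$. This tube has $2q+1$ frequencies, so Assumption 3.1 holds with $a_1=b_1=2q+1$ and $h=0$. Assumption 3.2 holds without errors for the samples $p/4\le t\le3p/4$. On these samples $|x(t)|\le2^{-q}$, whereas $x(0)=1$. The zero data are therefore within $\delta=2^{-q}$ of the data of both $x$ and $-x$. Every algorithm has error at least $2^q\delta$ on one of them.

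**Remark 6.5** (excluded tensors). The tensors covered by Theorem 3.3 are dense among those of the given multi-rank, by Remark 3.4. However, a nonzero proper subspace drawn from a continuous distribution is almost surely not defined over $\mathbb K$.

Rational tensors that vary along their tubes are excluded as well. For them, $\boldsymbol C_1^\star,\dots,\boldsymbol C_{p-1}^\star$ are nonzero Galois conjugates. Hence the column spaces of $\bar{\boldsymbol U}_1,\dots,\bar{\boldsymbol U}_{p-1}$ share a nonzero vector, and regularity forces $\max_i a_i\ge p-1$. Likewise $\max_j b_j\ge p-1$, which is incompatible with Assumption 3.2.

## 7. Conclusions

For an odd prime tube length and regular cyclotomic singular subspaces, the RTC problem can be solved in polynomial time from a count of the samples and errors in each tube, whatever their positions. For randomly perturbed subspaces, each error costs two samples, and the remaining count is close to the number of degrees of freedom. We do not know whether the same count can be reached efficiently for Gaussian subspaces. It is also open whether the errors may be distributed freely among the tubes of a horizontal or lateral slice.

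## Appendix A. Proof of Lemma 3.2

Fix a vector $\boldsymbol x=(\boldsymbol x_l)_l$ with exactly $w\ge1$ nonzero blocks. As $i$ and the nonzero blocks vary, the scalars $\boldsymbol W_l(i,:)\boldsymbol x_l$ are independent and uniform. For each $i$, the equations
$$\sum_l\zeta_l^u\,\boldsymbol W_l(i,:)\boldsymbol x_l=0,\qquad 0\le u<a_i,$$
form a Vandermonde system of rank $\min\{a_i,w\}$ in these scalars. So $\boldsymbol x$ lies in the kernel with probability $p^{-\sum_i\min\{a_i,w\}}$.

Since $\boldsymbol a$ is balanced, either $w\ge\max_i a_i$ or $w\le\min_i a_i$. Vectors of the first kind contribute at most $p^{\sum_l\rho_l-\sum_i a_i}\le p^{-\tau}$ to the union bound. For each $w$, there are at most $p^{w(1+\max_l\rho_l)}$ vectors of the second kind, and each contributes $p^{-nw}$. The failure probability is therefore at most
$$p^{-\tau}+\sum_{w\ge1}p^{-w\tau}\le\tfrac52p^{-\tau},$$
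because $p^{-\tau}\le1/3$. ∎

## Appendix B. Proof of Lemma 5.1

Put $d=mp$. To a vector $g=(g_{uc})\in\mathbb Z^d$, with $1\le u\le m$ and $0\le c<p$, associate the linear form $\Lambda_g(y)=\sum_{u,c}g_{uc}\omega^cy_u$. Compute $w_{uc}\in\mathbb Q(\mathrm i)$ within $\delta$ of $\omega^c\widetilde y_u$, and give $\mathbb Z^d$ the norm
$$|g|^2=\|g\|_2^2+\delta^{-2}\Big|\sum_{u,c}g_{uc}w_{uc}\Big|^2.$$
This is the Euclidean norm of a rational lattice in $\mathbb R^{d+2}$. Compute a reduced basis $g_1,\dots,g_d$. Let $l$ be the largest index with $|g_l^*|\le3mG$, or $l=0$ if there is none. Let $\boldsymbol\Gamma\in\mathbb Z[\omega]^{l\times m}$ be the matrix of the forms $\Lambda_{g_1},\dots,\Lambda_{g_l}$.

We first show that $\ker\boldsymbol\Gamma\subseteq W$ for every $W$ as in (ii). Each defining equation of $W$ has the form $\Lambda_g=0$ with $\|g\|_1\le mG$. Since it holds at a point within $\delta$ of $\widetilde y$, we have $|\sum g_{uc}w_{uc}|\le2mG\delta$, and so $|g|\le3mG$. If $g_j$ is the last basis vector that occurs in $g$, then $|g_j^*|\le|g|$, so $j\le l$. Hence $\Lambda_g$ is a combination of the rows of $\boldsymbol\Gamma$, which proves the inclusion.

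It remains to find a point of $\ker\boldsymbol\Gamma\cap\mathbb K^m$ near $\widetilde y$. Choose $y'\in(\mathbb Q+\mathbb Q\omega)^m$ within $\delta$ of $\widetilde y$. If $l=0$ or $\boldsymbol\Gamma=0$, take $y^\circ=y'$. Otherwise, for $i\le l$,
$$|g_i|\le G_1:=3mG\,2^{d/2},\qquad \|g_i\|_1\le dG_1,\qquad |\Lambda_{g_i}(y')|\le(1+2d)G_1\delta .$$
Choose a nonsingular submatrix of $\boldsymbol\Gamma$ of maximal order. Change the coordinates of $y'$ indexed by its columns so that the equations indexed by its rows hold, and call the result $y^\circ$. These rows span the row space, so $y^\circ\in\ker\boldsymbol\Gamma$.

All minors of $\boldsymbol\Gamma$ have size at most $G_2:=m!\,(dG_1)^m$. By Cramer's rule and (2.2),
$$\|y^\circ-y'\|_\infty\le mG_2^{\,p-1}(1+2d)G_1\delta .$$
This proves (i). The computation consists of one lattice reduction and one linear system over $\mathbb K$, so it takes polynomial time. ∎
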